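# Time-Varying Bayesian Optimization Through a Sliding Window: A Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-Varying Bayesian Optimization (TVBO) algorithms bound their response time by keeping at most $n$ observations. Bardou and Thiran (2025a) analyze GPUCB with a First-In, First-Out (FIFO) policy, as a gentler alternative to resets. We determine how far a FIFO regret bound can be improved, over general GP priors, in terms of the information gain $\gamma_n$. Resets have average regret $\widetilde O(\sqrt{\gamma_n/n})$. For $\gamma_n\le\sqrt n$, the best worst-case rate of FIFO is $\widetilde\Theta(\gamma_n/\sqrt n)$, even though the prior and the noise are known exactly. The lower bound covers every nondecreasing exploration schedule and every monotone exploration bonus. On our examples, which use linear spatial features, FIFO does essentially no better than random search. The cause is a selection bias: the retained queries were chosen from observations that have since been deleted.

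## 1 Introduction

A TVBO algorithm tracks the maximizer of a noisy, time-varying function with a Gaussian Process (GP) surrogate. Its response time $R(n)$ grows with its dataset size $n$, so old observations must eventually go. Bardou and Thiran (2025a), hereafter [BT], give the first regret bound that accounts for $R(n)$. Their algorithm runs GPUCB on the $n$ latest observations.

Their bound on the average regret does not vanish as $n$ grows, however slowly the objective moves. Erasing the whole dataset every $n$ iterations gives the rate $\widetilde O(\sqrt{\gamma_n/n})$. FIFO always holds at least as many observations, so one would expect the same rate from a sharper analysis. We rule this out, and identify the correct rate, by:

- constructing problems on which FIFO has constant regret unless its exploration parameter is at least of order $\gamma_n$ (Theorem 3.4);
- proving a lower bound of order $\gamma_n/\sqrt n$ for every nondecreasing schedule and every monotone bonus (Theorem 3.5);
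- matching it, up to a logarithmic factor, for every GP prior on a finite domain (Theorem 3.6).

## 2 Background

### 2.1 Time-Varying Bayesian Optimization

The objective $f:\mathcal S\times\mathbb R\to\mathbb R$ is drawn from $\mathcal{GP}(0,k)$. At iteration $i$ and time $t_i$, the algorithm queries $x_i$ and observes $y_i=f(x_i,t_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,1)$. Its dataset holds the observations from a set $W_i$ of earlier iterations, and its surrogate is
$$
\mu_i(x)=\mathbf k^\top(\mathbf K+\mathbf I)^{-1}\mathbf y,\qquad \sigma_i^2(x)=k((x,t_i),(x,t_i))-\mathbf k^\top(\mathbf K+\mathbf I)^{-1}\mathbf k .
$$
Here $\mathbf K$ and $\mathbf y$ are the Gram matrix and responses of the dataset, and $\mathbf k$ lists its covariances with $(x,t_i)$.

GPUCB maximizes $\mu_i+\sqrt{\beta_i}\,\sigma_i$ for a deterministic schedule $(\beta_i)$. The instantaneous regret is $r_i=\max_x f(x,t_i)-f(x_i,t_i)$, and $R_T=\sum_{i\le T}r_i$.

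### 2.2 Two Ways to Cap a Dataset

Under **FIFO**, $W_i=\{j\ge1: i-n\le j<i\}$. Under **resets**, iterations are cut into blocks of $n$, and $W_i$ holds the earlier iterations of the current block. In both cases $t_i-t_{i-1}=R(|W_i|)$, where $R$ is positive and nondecreasing. The information gain is
$$
\gamma_n=\sup\tfrac12\log\det(\mathbf I+\mathbf K),
$$
over all lists of $n$ points whose times lie in an interval of length $nR(n)$.

Under resets, each retained query is a function of retained observations, so the surrogate is the conditional law of $f$ given the dataset. Under FIFO, retained queries also depend on deleted observations. The design is then not ignorable in the sense of Rubin (1976), and the surrogate need not be that conditional law.

### 2.3 State of the Art

| Policy and exploration | Worst-case average regret | Source |
|---|---|---|
| Resets, logarithmic $\beta$ | $\widetilde O(\sqrt{\gamma_n/n})$ | Argument of Srinivas et al. (2010) and Bogunovic et al. (2016) |
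| FIFO, logarithmic $\beta$ | $O(\sqrt{\beta_T})$ | [BT], stationary kernels |
| FIFO, $\beta\ll\gamma_n$ | $\Omega(1)$ | Theorem 3.4 |
| FIFO, best schedule or bonus | $\widetilde\Theta(\gamma_n/\sqrt n)$ | Theorems 3.5 and 3.6 |

*Table 1: Guarantees with at most $n$ observations, for $\log n\ll\gamma_n\le\sqrt n$.*

In the notation of [BT], $\|\mathbf u_n\|_2^2\le G$ and $C_2\le1/(1+2G)$. The right-hand side of their regret bound is therefore at least $\sqrt{2\beta_TT(T-n)}$.

Bogunovic et al. (2016), Bardou and Thiran (2025b) and Mandl and Kekkonen (2026) prove lower bounds for all algorithms. These measure the cost of drift and vanish as the drift slows. In the frequentist setting, Zhou and Shroff (2021) give upper bounds of the same order for windows and resets. Mendelson and Tadmor (2025) bound sliding-window UCB from below on independent arms with abrupt changes, and Wang and Zhang (2023) bound the cost of excessive optimism in static GPUCB. None of these separates FIFO from resets under a correct prior.

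The closest constructions are those of Hamidi and Bayati (2020) and Lattimore (2023). The former defeat linear Thompson sampling with a misspecified prior or noise level. The latter designs adaptive covariates that inflate the least-squares error. We borrow from them the idea of adding many small biases along one direction, and from Hamidi and Bayati an action pointing against that direction. Here the model is correct, and GPUCB creates the bias itself by forgetting.

## 3 Main Results

### 3.1 Core Assumptions and Problem Setting

**Assumption 3.1 (Model).** The domain is finite, $n,|\mathcal S|\ge2$, and $k(z,z)\le1$ for all $z$. The algorithm knows $k$ and the noise variance.

For the lower bounds, fix an RBF kernel or a Matérn kernel with $\nu\ge1/2$, denoted $k_0$, and let $k_T(\tau)=k_0(|\tau|/l_T)$. Set $\kappa_0=10^{-13}$. The positive constants $b,c_0,c_1,C_0$ depend only on $k_0$ and are fixed in Appendix A.

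**Definition 3.2 (Hard Problems).** Take an integer $d$, an amplitude $\rho$ and $\kappa\in[\kappa_0/2,\kappa_0]$, and let $m=\lfloor n/d\rfloor$. Let $g=(g_0,\dots,g_d)$ have independent $\mathcal{GP}(0,k_T)$ coordinates. In $\mathbb R^{d+1}$, define one *target* and $d$ *pairs* of points:
$$
x_\star=-\rho\,\mathbf e_0,\qquad x_{p,a}=\frac{b\,\mathbf e_0+a\sqrt\kappa\,\mathbf e_p}{\sqrt m}\quad(1\le p\le d,\ a=\pm1).
$$
The value of $x$ at time $t$ is $x^\top g(t)$.

- In the **separable problem**, all $2d+1$ points are available. The kernel is $x^\top x'\,k_T(t-t')$.
- In the **three-point problem**, $\mathcal S=\{\star,+1,-1\}$. At time $t$, action $a=\pm1$ stands for $x_{p(t),a}$, where $p(t)=1+(\lfloor t/R(n)\rfloor\bmod d)$.

**Assumption 3.3 (Parameters).** Write $\ell=\lceil l_T/R(n)\rceil$, $Q=\max(n\rho^2,d^2)$ and $\rho_0=c_1d/\sqrt n$. We require
$$
C_0\log\ell\le d\le\sqrt n,\qquad\rho_0\le\rho\le1,\qquad l_T\ge Q^6\,nR(n).
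$$

The last condition always holds for $l_T=n^7R(n)$. Both problems have $\gamma_n\le d$ (Lemma B.2). We write $\beta_{\min}=C_0(\log\ell)(\log d)^2$.

A query rule has *optimism at most $\beta$* if, for all $i$ and $x$,
$$
\mu_i(x)\le\mu_i(x_i)+\sqrt\beta\,\big(\sigma_i(x_i)-\sigma_i(x)\big)_+ .
$$
This covers the greedy rule and GPUCB with any parameters $\beta_i\le\beta$, even data-dependent ones.

### 3.2 Regret Lower Bounds for FIFO

**Theorem 3.4.** *Let Assumption 3.3 hold, let $T\ge C_0\ell$, and use FIFO with cap $n$. Then*
$$
\mathbb P(x_T=x_\star)\le10^{-5}\qquad\text{and}\qquad\mathbb E\,r_T\ge0.39\,\rho \tag{1}
$$
*in each of the following cases:*

*(a) the three-point problem, with any rule of optimism at most $c_0d$;*

*(b) the separable problem, with GPUCB and $\beta_{\min}\le\beta_i\le c_0d$ for $T/2\le i\le T$.*

The amplitude may be $\rho=1$. For comparison, a rule that ignores all observations has expected regret at most $0.40\,\rho$.

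The proof is in Appendix A, and its idea is as follows. The algorithm tends to play the better sign of each pair, partly on evidence that it later deletes. The surrogate treats these choices as uninformed, finds the rewards surprisingly high, and credits the surplus to the shared component $g_0$. The $d$ pairs err in the same direction, so $g_0$ is overestimated by order $\sqrt d$ standard deviations. The target, whose value is $-\rho g_0$, is then excluded even when it is optimal.

At the amplitude $\rho_0$, more exploration does not help, because it is spent on the pairs.

**Theorem 3.5.** *In the setting of Theorem 3.4, let $\rho=\rho_0=c_1d/\sqrt n$.*

*(a) Conclusion (1) holds for GPUCB with every nondecreasing schedule on the three-point problem. It also holds on the separable problem if $\beta_{\lceil T/2\rceil}\ge\beta_{\min}$.*

*(b) For every nondecreasing function $\psi$, there is a $\kappa$, independent of $T$, such that (1) holds on the three-point problem for the acquisition function $\mu_i+\psi(\sigma_i)$.*

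### 3.3 A Matching Upper Bound

**Theorem 3.6.** *There is a universal constant $C$ such that, under Assumption 3.1, GPUCB with a nondecreasing schedule satisfies*
$$
\frac{\mathbb E R_T}{T}\le C\sqrt{\frac{\beta_T(1+\gamma_n)}{n}}\qquad(T\ge n)
$$
*(a) under resets, if $\beta_1\ge2\log(n|\mathcal S|)$;*

*(b) under FIFO, if $\beta_1\ge C(1+\gamma_n)\log(n|\mathcal S|)$.*

Part (a) is the classical argument. Part (b) needs confidence intervals that remain valid when the design depends on $f$. Appendix B obtains them by splitting $f$ into a part of small norm and a uniformly small part.

**Interpretation.** Let $7C_0\log n\le d\le\sqrt n$, and consider all problems with $\gamma_n\le d$ and at most $n$ points. With the best schedule or bonus, the worst-case long-run average regret of FIFO lies between
$$
\Omega\big(d/\sqrt n\big)\qquad\text{and}\qquad O\big(d\sqrt{\log n}/\sqrt n\big).
$$
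Resets achieve $O(\sqrt{d\log n/n})$. For $d=\lfloor\sqrt n\rfloor$, one three-point problem gives FIFO constant regret under every nondecreasing schedule, while resets reach $\widetilde O(n^{-1/4})$ with no larger response time.

**A larger dataset can be much worse.** Take the separable problem with $\rho=1$, $d=\lceil\log^4n\rceil$ and $l_T=n^7R(n)$, and fix $\beta=\log^3n$. With cap $m\approx n/\log^4n$, Theorem 3.6(b) and Lemma B.2 give regret $O(\log^4n/\sqrt n)$. With cap $n$, the long-run regret is at least $0.39$ for large $n$, even if $R(m)=R(n)$. This resembles the anomaly of FIFO paging (Bélády et al., 1969).

**The confidence step of [BT].** The proof of [BT, Lemma A.1] takes the FIFO surrogate to be the conditional law of $f$. Without using stationarity, it concludes that $r_T\le2\sqrt{\beta_T}\,\sigma_T(x_T)+T^{-2}$ with high probability. This conclusion fails for general smooth kernels.

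To see this, parametrize a polygonal path through the points of the separable problem smoothly by $[0,1]$, at speed $O(d)$. Both $f$ and the acquisition function are convex in $x$, so the problem is unchanged if ties favor the original points. Take $\rho=1$, $d=\lfloor n^{1/3}\rfloor$, $l_T=n^7R(n)$ and $\log^4n\le\log T\le n^{1/4}$. For large $n$, the schedule of [BT] falls under Theorem 3.4(b). With probability at least $0.15$, we have $g_0(t_T)\le-1$ and $r_T\ge1/2$, while $\sqrt{\beta_T}\,\sigma_T(x_T)\le\sqrt{\beta_T/m}\to0$. Their final regret inequality is loose enough not to be contradicted.

**The recommended dataset size.** [BT] recommend the cap $n^*$ that maximizes $\sum_{i\le n}k_T^2(iR(n))$. This sum is of order $\min(n,l_T/R(n))$ when $R(n)\le l_T$, and is bounded otherwise.

If $R(n)\asymp n^q$, then $n^*\asymp l_T^{1/(q+1)}$, and Theorem 3.5 applies to caps up to order $n^*/d^{12/(q+1)}$. For polylogarithmic $d$, this is within a polylogarithmic factor of $n^*$. If instead $R(n+1)\ge l_T=n^7R(n)$, as under a hard memory limit, both lower bounds apply at $n=n^*$ exactly.

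**Recommendation.** A guarantee that must hold for every prior should use resets, or else FIFO with $\beta$ of order $\gamma_n\log(n|\mathcal S|)$.

## 4 Conclusion

Deleting observations one at a time costs GPUCB a factor $\sqrt{\gamma_n}$ in its worst-case guarantee, up to logarithms, relative to deleting them all at once. The cost persists for arbitrarily slow polynomial drift and for every response time.

The examples have limits. Their spatial kernels are not stationary, so they lie outside the isotropic class of [BT]: a better bound for that class would have to exploit its geometry. The separable example needs $\beta\ge\beta_{\min}$, and the constants make the results asymptotic. We do not settle the exact cap $n^*$ for polynomial $R$, or the Wasserstein removal policy of [BT].

## Appendix A: Lower Regret Bounds

"Predictable" refers to the filtration generated by $f$, the algorithm's randomness and the past noise. We use Theorem 1 of Abbasi-Yadkori et al. (2011): for predictable vectors $\phi_j$ and $\mathbf V=\mathbf I+\sum_j\phi_j\phi_j^\top$, with probability at least $1-\delta$,
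$$
\Big\|\sum_j\phi_j\epsilon_j\Big\|^2_{\mathbf V^{-1}}\le\log\det\mathbf V+2\log(1/\delta). \tag{2}
$$

**Constants.** Let $\eta=10^{-5}$. Paths of $\mathcal{GP}(0,k_0)$ are continuous, and are unbounded above on $[1,\infty)$ because $k_0$ vanishes at infinity. We can thus fix an integer $s_0$ and a number $\Theta$ such that, with probability at least $1-\eta/2$:

> **(P)** The path exceeds $2$ throughout some subinterval of $[1,s_0]$ of length $1/s_0$, and stays in $[-\Theta,\Theta]$ on $[0,2s_0]$.

A constant $\zeta\in(0,1/4)$, depending only on $\kappa_0$, is chosen in Lemma A.4. Set
$$
b=\frac{\kappa_0}{16(\Theta+2)},\qquad c_0=\frac12\min\Big(\frac b2,\frac{\kappa_0\zeta}{16}\Big)^2,\qquad c_1=\frac{b\sqrt{c_0\kappa_0}}{10},\qquad K=3+\frac{6b}{c_1^2}.
$$
Let $\Lambda=4\sqrt{\log\ell}$. We choose $C_0$ last, so that $d$ and $d/\Lambda^2$ exceed any required function of these constants. We use this freely, and $O(\cdot)$ never hides $C_0$. Note that
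$$
m\ge d,\qquad d\le n/m\le d+1,\qquad c_1\sqrt{d/2}\le\rho\sqrt m\le\sqrt{Q/d}. \tag{3}
$$
In particular, every point has norm at most $\rho$.

Fix $T\ge C_0\ell$ and let $J_k=\{T-s_0\ell+kn,\dots,T\}\subseteq[T/2,T]$. We apply (P) to $u\mapsto g_0(t_{T-s_0\ell}+ul_T)$. Throughout, we consider either the three-point problem with any rule, or the separable problem with GPUCB and $\beta_i\ge\beta_{\min}$ on $J_0$. A statement holds *typically* if it fails with probability $O(1/\ell)$.

We first remove the time variation inside a window. The *frozen surrogate* $(\tilde\mu_i,\tilde\sigma_i)$ uses the static kernel $x^\top x'$ and the responses $\tilde y_j=x_j^\top g(t_i)+\epsilon_j$ for $j\in W_i$. Since $1-k_0(u)=O(u)$,
$$
\omega^2:=\max_{0\le\tau\le nR(n)}2(1-k_T(\tau))=O(Q^{-6}).
$$

**Lemma A.1.** *Typically, for all $i\in J_0$, $j\in W_i\cup\{i\}$, $0\le p\le d$ and all points $x$,*
$$
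|g_p(t_j)|\le\Lambda,\qquad|g_p(t_j)-g_p(t_i)|\le\Lambda\omega,\qquad\sqrt m\,\big(|\mu_i-\tilde\mu_i|+|\sigma_i-\tilde\sigma_i|\big)(x)\le1/d .
$$

*Proof.* The first two claims follow from a union bound over $O(\ell^4)$ events of probability at most $\ell^{-8}$.

Choose unit vectors $v_j$ with $v_j^\top v_{j'}=k_T(t_j-t_{j'})$. Let $\phi_j=x_j\otimes v_j$, $\mathbf V=\mathbf I+\sum_{j\in W_i}\phi_j\phi_j^\top$ and $\mathbf s=\sum_{j\in W_i}\phi_jy_j$. Then
$$
\mu_i(x)=(x\otimes v_i)^\top\mathbf V^{-1}\mathbf s,\qquad\sigma_i(x)=\|x\otimes v_i\|_{\mathbf V^{-1}}.
$$
The frozen surrogate has the same form, with $\tilde\phi_j=x_j\otimes v_i$ and $\tilde y_j$. As $\|\phi_j-\tilde\phi_j\|\le\rho\omega$, we have $\|\mathbf V-\tilde{\mathbf V}\|\le2Q\omega$.

Apply (2), with $\delta=\ell^{-3}$, to the vectors $\phi_j/\sqrt Q$ and to $(\phi_j-\tilde\phi_j)/(\omega\sqrt Q)$. In each family the squared norms sum to at most $1$. Together with the first two claims, this gives $\|\mathbf s\|=O(\Lambda Q)$ and $\|\mathbf s-\tilde{\mathbf s}\|=O(\Lambda Q\omega)$.

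Both matrices dominate $\mathbf I$, so $|\mu_i-\tilde\mu_i|=O(\rho\Lambda Q^2\omega)$. Each is also at most $1+2Q\omega$ times the other, so $|\sigma_i-\tilde\sigma_i|\le\rho Q\omega$. By (3), $\sqrt m$ times the total error is $O(\Lambda/\sqrt{dQ})\le1/d$. ∎

From now on, *scaled* means and standard deviations are multiplied by $\sqrt m$. At iteration $i$, put
$$
h=bg_0(t_i),\qquad\xi_p=\sqrt\kappa\,g_p(t_i),\qquad\lambda=1/\kappa,\qquad\Gamma=\rho\sqrt m/b\ge2 .
$$
The scaled values of $x_{p,a}$ and $x_\star$ are $h+a\xi_p$ and $-\Gamma h$.

Let $mN_{p,a}$ count the queries of $x_{p,a}$ in $W_i$, and let $\sqrt m\,H_{p,a}$ be the sum of their noises. Define $N_\star,H_\star$ likewise, and set
$$
N_p=N_{p,+}+N_{p,-},\quad A_p=N_{p,+}-N_{p,-},\quad H_p=H_{p,+}+H_{p,-},\quad E_p=H_{p,+}-H_{p,-},
$$
$$
\alpha_p=\frac{A_p}{\lambda+N_p},\quad X_p=\alpha_p(\lambda\xi_p-E_p),\quad P_p=N_p-\alpha_pA_p,\quad P=b^{-2}+\Gamma^2N_\star+\sum_pP_p .
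$$
Since $|A_p|\le N_p$, we have $P_p\ge\frac12\min(N_p,\lambda)$. Let $\hat h,\hat\xi_p$ be the frozen estimates of $h,\xi_p$, and let $\Delta=\hat h-h$. We write the iteration as an argument when needed.

**Lemma A.2.** *The frozen surrogate satisfies*
$$
(\lambda+N_p)\hat\xi_p=N_p\xi_p+E_p-A_p\Delta, \tag{4}
$$
$$
P\Delta=-h/b^2-\Gamma H_\star+\sum_p(H_p+X_p), \tag{5}
$$
$$
m\tilde\sigma^2(x_{p,a})=\frac1{\lambda+N_p}+\frac{(1-a\alpha_p)^2}{P},\qquad m\tilde\sigma^2(x_\star)=\frac{\Gamma^2}P. \tag{6}
$$

*Proof.* Equation (4) is the normal equation for $\xi_p$. The one for $h$ is
$$
\hat h/b^2+\Big(\Gamma^2N_\star+\sum_pN_p\Big)\Delta+\sum_pA_p(\hat\xi_p-\xi_p)=\sum_pH_p-\Gamma H_\star .
$$
Substituting (4) gives (5). The same elimination shows that $h$ has surrogate variance $1/P$. Given $h$, the variable $\xi_p$ has variance $1/(\lambda+N_p)$ and a mean of slope $-\alpha_p$ in $h$. This gives (6). ∎

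Let $\sqrt m\,H_p'$ be the noise sum over the first $m$ queries of pair $p$ in $W_i$, or over all of them if there are fewer. The sum of the first $k$ predictably selected noises, completed with fresh ones if necessary, is $\mathcal N(0,k)$. A union bound shows that typically, on $J_0$,
$$
|H_{p,a}|\le\Lambda\sqrt{N_{p,a}},\qquad|H_\star|\le\Lambda\sqrt{N_\star},\qquad|H'_p|\le\Lambda,
$$
$$
\Big|\sum_pH_p\Big|\le\Lambda\sqrt{d+1},\qquad\Big|\sum_pH'_p\Big|\le\Lambda\Big(\sum_p\min(N_p,1)\Big)^{1/2}\le\Lambda\sqrt{2P}. \tag{7}
$$

Next, we show that the pairs are queried evenly. Call iteration $i$ *quiet* if at most $Km$ of the $3n$ preceding iterations query the target.

**Lemma A.3.** *Typically:*

*(i) on $J_2$, we have $N_p\le1+\zeta$ for all $p$, and $P\ge d/2$;*

*(ii) if $i\in J_4$ is quiet, all but $\zeta d$ pairs satisfy $|N_p(j)-1|\le\zeta$ for all $j\in[i-n,i]$. In the three-point problem, they satisfy $|N_p(j)-1|\le K/(\zeta d)$.*

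*Proof.* Whenever all $N_p\le2$, we have $P\ge N_\star+\frac12\sum_pN_p\ge d/2$.

In the three-point problem, each pair is offered $m$ or $m+1$ times per window. In the $3n$ iterations before a quiet one, at most $\zeta d$ pairs lose more than $mK/(\zeta d)$ turns to the target. This proves both claims, so we turn to the separable problem.

*Step 1: the estimates are bounded on $J_0$.* Expanding the definitions,
$$
H_p+X_p=(1-\alpha_p)H_{p,+}+(1+\alpha_p)H_{p,-}+\lambda\alpha_p\xi_p,
$$
$$
P_p=(1-\alpha_p)^2N_{p,+}+(1+\alpha_p)^2N_{p,-}+\lambda\alpha_p^2 .
$$
By Cauchy–Schwarz, $|H_p+X_p|\le\Lambda\sqrt{3P_p}$.

If $N_p>1$, then $P_p\ge1/2$, so $|H_p+X_p-H'_p|\le5\Lambda P_p$. If $N_p\le1$, the same bound holds because $H'_p=H_p$ and $|X_p|\le N_p(|\xi_p|+\kappa|E_p|)\le2\Lambda P_p$. Now (5), (7) and $P\ge b^{-2}$ give $|\Delta|\le9\Lambda$, and (4) gives $|\hat\xi_p|\le11\Lambda$.

*Step 2: a queried pair has a nearly minimal count.* Let $M=\min_pN_p$, so $M\le1$. Suppose pair $p$ is queried at $i\in J_0$. Compare it with the better sign of a least-queried pair. By Lemma A.1 and (6),
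$$
(\lambda+M)^{-1/2}-\Big(\frac1{\lambda+N_p}+\frac4P\Big)^{1/2}\le\frac{11\Lambda}{\sqrt{\beta_i}}+\frac2d .
$$
Use $x^2-y^2\le2x(x-y)$ with $x=(\lambda+M)^{-1/2}\le1/2$ to get
$$
\frac{\kappa^2}4\min(N_p-M,1)\le\frac1{\lambda+M}-\frac1{\lambda+N_p}\le\frac4P+\frac{11\Lambda}{\sqrt{\beta_{\min}}}+\frac2d. \tag{8}
$$
As $1/P\le b^2\le\kappa^2/256$, this yields $N_p\le3/2$.

If $j$ is the last query of $p$ in $W_i$, then $N_p(i)\le N_p(j)+1/m$. Hence all $N_p\le2$ on $J_1$, where therefore $P\ge d/2$. Put $w=\zeta/(16\log_2d)$. Applying (8) again,
$$
N_p(j)+1/m\le M(j)+w\qquad\text{whenever $p$ is queried at }j\in J_1. \tag{9}
$$
Thus $N_p\le1+w$ on $J_2$, which proves (i).

*Step 3: deficits do not concentrate.* This halving argument is in the spirit of the cup game of Dietz and Sleator (1987). Let $i\in J_4$ be quiet and $i-2n\le j_0\le j_1\le i$. Suppose that $M(j_0)\ge q$, and that $sm$ iterations of $[j_0,j_1)$ query the target. We claim that
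$$
\sum_p\big(q-\zeta/8-N_p(j_1)\big)_+\le3w+2s. \tag{10}
$$
Let $D_k(j)=\sum_p(q-kw-N_p(j))_+$, and let $D_k^*$ be its maximum over $[j_0,j_1]$. We have $D_k(j_0)=0$ and
$$
D_0(j)\le\sum_p(1+w-N_p(j))\le wd+K\le2wd .
$$
A deletion raises $D_k$ by at most $1/m$. When pair $p$ is queried at $j$, there are two cases for $k\ge1$.

- If $N_p(j)+1/m\le q-kw$, the new observation lowers $D_k$ by $1/m$. Thus $D_k(j+1)\le D_k(j)$.
- Otherwise, (9) shows that every term of $D_k(j)$ is below $w$. Thus $D_k(j)\le D_{k-1}(j)/2$.

After the last step of the second kind, only target queries can raise $D_k$. Hence $D_k^*\le D_{k-1}^*/2+1/m+s$. Iterating up to $k=\lceil\log_2d\rceil$ proves (10).

*Step 4: few pairs ever fall behind.* Some pair has $N_p(i-n)\ge1-K/d\ge1-w$. At its last query $j_0\in W_{i-n}$, (9) gives $M(j_0)\ge1-2w\ge1-\zeta/8$. By (10), at each $j\in[j_0,i]$, at most $12K/\zeta$ pairs have $N_p(j)\le1-\zeta/2$.

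Consider the maximal runs of iterations in $[j_0,i]$ on which $M<1-3\zeta/4$. By (9), a pair at or below $1-\zeta/2$ during a run stays there until the run ends. So at most $12K/\zeta$ pairs fall below $1-\zeta$ in each run.

If some pair does, apply (10) with $q=1-3\zeta/4$, starting just before the run. It gives $s\ge\zeta/32$. These target queries are distinct for distinct runs, so there are at most $32K/\zeta$ such runs. In total, at most $384K^2/\zeta^2\le\zeta d$ pairs ever fall below $1-\zeta$. ∎

We now compute the selection bias. Call pair $p$ *regular at $i$* if:

- $|N_p(j)-1|\le\zeta$ for all $j\in[i-n,i]$;
- each query of $p$ at an iteration $j\in W_i$ with $|\hat\xi_p(j)|>\kappa\zeta/4$ uses the sign of $\hat\xi_p(j)$.

Let $u_1=37\sqrt\kappa$ and $u_2=1400\kappa$.

**Lemma A.4.** *For a suitable $\zeta$, typically:*

*(i) on $J_3$, we have $\sum_p|X_p|\le18\sqrt\kappa\,d$, $\;|\Delta-P^{-1}\sum_pX_p|\le b/2$ and $|\Delta|\le u_1$;*

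*(ii) if $i\in J_4$, all but $\zeta d$ pairs are regular at $i$, and $|\Delta|\le u$ on $W_i$ for some $u\in\{u_1,u_2\}$, then*
$$
\Big|\frac1d\sum_pX_p(i)-\chi\Big|\le18u\sqrt\kappa+\frac\kappa{25},\qquad\text{where }\ \chi=\frac{\kappa\,(1+1/m)}{\sqrt{2\pi}\,(1+\kappa)^{3/2}}\in\Big[\frac\kappa3,\kappa\Big].
$$

*Proof.* Fix $i$, and let $a_j$ be the sign used at iteration $j$. For each pair $p$, list the variables $a_j\epsilon_j$ of its queries in $[i-2n,i)$, and complete the list with fresh standard normal variables. Let $\sqrt m\,B_p(k)$ be the sum of the first $k$ entries.

Pairs and signs are chosen predictably, so these lists form an i.i.d. standard normal array independent of $g$. This is the usual reward-stack representation (Lattimore and Szepesvári, 2020, Section 4.6). With $G_p=g_p(t_i)$, the couples $(G_p,B_p)$ are therefore i.i.d. over $p$.

*Step 1: an idealized pair.* Dropping the index $p$, define for $m\le k<2m$
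$$
Z(k)=\sqrt\kappa\,G+B(k)-B(k-m),\qquad V=\sqrt\kappa\,G-\kappa\big(B(2m)-B(m)\big),
$$
$$
\bar A=\frac1m\sum_{k=m}^{2m-1}\operatorname{sign}Z(k),\qquad\bar X=\frac{\bar AV}{1+\kappa}.
$$
We have $\operatorname{Var}Z(k)=1+\kappa$ and
$$
\operatorname{Cov}(Z(k),V)=\kappa\,\frac{2m-k}{m}.
$$
The fraction $(2m-k)/m$ is the share of the evidence behind decision $k$ that has since been deleted. For centered jointly Gaussian variables, $\mathbb E[V\operatorname{sign}Z]=\sqrt{2/\pi}\,\operatorname{Cov}(Z,V)/\sqrt{\operatorname{Var}Z}$. Averaging over $k$ gives $\mathbb E\bar X=\chi$.

*Step 2: an envelope for the errors.* Define
$$
U=|G|+2\max_{k\le3m}|B(k)|,\qquad\Omega=\zeta(1+|G|)+\max_{\substack{k,k'\le3m\\|k-k'|\le2\zeta m}}|B(k)-B(k')| .
$$
Let $F$ be the fraction of $k\in[m,2m)$ with $|Z(k)|\le2u+\Omega$, and let
$$
Y=(4\zeta+2F)|V|+\Omega+(U-\zeta^{-1/2})_+ .
$$
The regression of $V$ on $Z(k)$ has coefficient in $[0,\kappa]$ and residual variance at most $2\kappa$. Since $\mathbb P(|Z(k)|\le3u)\le3u$,
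$$
\mathbb E[F|V|]\le3u\big(3u\kappa+\sqrt{2\kappa}\big)+\mathbb E\big[|V|\mathbf 1_{\Omega>u}\big]\le9u\sqrt\kappa+\mathbb E\big[|V|\mathbf 1_{\Omega>u}\big].
$$
Embed $B$ in a Brownian motion on $[0,3]$. By uniform continuity and dominated convergence, the last expectation and the remaining terms of $\mathbb EY$ vanish as $\zeta\to0$. This is uniform in $m$, in $\kappa\in[\kappa_0/2,\kappa_0]$ and in $u\in\{u_1,u_2\}$. Fix $\zeta$ so that
$$
\sqrt\zeta+\mathbb EY\le18u\sqrt\kappa+\kappa/50 .
$$
The variables $U$, $|\bar X|$ and $Y$ are $O(1+U)$, hence uniformly sub-Gaussian. The averages of $U_p$, $\bar X_p$ and $Y_p$ over the pairs are thus within $\kappa/100$ of their means, except with probability $e^{-\Omega(d)}\le\ell^{-3}$. Typically this holds for all $i\in J_3$ and both values of $u$.

*Step 3: proof of (i).* Doob's inequality gives $\mathbb EU\le8$. By Lemma A.3(i), each pair has at most $3m$ queries in $[i-2n,i)$, and
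$$
|X_p|\le N_p(|\xi_p|+\kappa|E_p|)\le2\sqrt\kappa\,U_p .
$$
This gives the first bound. By (5), (7) and $P\ge d/2$,
$$
\Big|\Delta-P^{-1}\sum_pX_p\Big|\le\frac\Lambda P\Big(\frac1b+\sqrt P+\sqrt{d+1}\Big)\le\frac b2 .
$$
Hence $|\Delta|\le36\sqrt\kappa+b/2\le u_1$.

*Step 4: proof of (ii).* Let $p$ be regular. Put $k_1=mN_p(i-n)$ and $k_2=k_1+mN_p(i)$. Then $|k_1-m|\le\zeta m$, $|k_2-2m|\le2\zeta m$ and $E_p(i)=B(k_2)-B(k_1)$.

Consider a query of $p$ at $j\in W_i$ that follows exactly $k\in[m,2m)$ queries of $p$ since $i-2n$. Then $E_p(j)=B(k)-B(k-mN_p(j))$. By (4), Lemma A.1 and $2\Lambda\omega\le\zeta/2$,
$$
\big|(\lambda+N_p(j))\hat\xi_p(j)-Z(k)\big|\le2u+\Omega-\zeta/2 .
$$
Moreover, $(\lambda+N_p(j))\kappa\zeta/4\le\zeta/2$. By regularity, the query uses the sign of $Z(k)$ whenever $|Z(k)|>2u+\Omega$. Therefore $|A_p(i)-\bar A_p|\le3\zeta+2F_p$. Since $X_p=A_p(\xi_p-\kappa E_p)/(1+\kappa N_p)$,
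$$
|X_p-\bar X_p|\le(3\zeta+2F_p)|V_p|+2\big(2\kappa\Omega_p+\kappa\zeta|V_p|\big)\le Y_p .
$$
For an irregular pair, $|X_p-\bar X_p|\le3\sqrt\kappa\,U_p\le\zeta^{-1/2}+Y_p$. There are at most $\zeta d$ such pairs, so
$$
\frac1d\sum_p|X_p-\bar X_p|\le\sqrt\zeta+\frac1d\sum_pY_p .
$$
Step 2 concludes the proof. ∎

The bias keeps the target excluded once it has been unattractive for a few windows.

**Lemma A.5.** *Suppose that (P) and all the typical statements above hold, together with:*

*(A) the target is not queried at any $i\in J_4$ with $\hat h(i)\ge b$;*

*(B) at every quiet $i\in J_4$, all but $\zeta d$ pairs are regular.*

*Then $x_T\ne x_\star$.*

*Proof.* At a quiet $i\in J_4$, Lemma A.4 with $u=u_1$ gives
$$
|\Delta(i)|\le2(\kappa+666\kappa+\kappa/25)+b/2\le u_2 .
$$
If every iteration of $[i-n,i]\subseteq J_4$ is quiet, we may apply the lemma again with $u=u_2$. As $18u_2\sqrt\kappa\le\kappa/100$, this gives
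$$
\sum_pX_p(i)\ge\kappa d/4. \tag{11}
$$

*The target is dropped.* By (P), there is an interval $[i_0,i_0+10n]\subseteq J_4$ on which $h\ge2b$. If the target is queried there, (A) forces $\Delta<-b$. Lemma A.4(i) then gives $P\le d/b$, so by (3),
$$
N_\star\le\frac d{b\Gamma^2}\le\frac{2b}{c_1^2}.
$$
Apply this to the last target query among any $n$ consecutive iterations of the interval. They contain at most $Km/3$ target queries, so every iteration of $[i_0+3n,i_0+10n]$ is quiet.

On $[i_0+4n,i_0+10n]$, inequality (11) gives $\Delta\ge-b/2$, hence $\hat h\ge b$. The target is therefore not queried there.

*The target stays dropped.* Let $i_0+10n<i\le T$, and suppose that the target is not queried in $[i-4n,i)$. Then (11) holds and $P\le b^{-2}+d+1\le2d$. By (P),
$$
\hat h(i)\ge-b\Theta+\kappa/8-b/2\ge b .
$$
By (A), the target is not queried at $i$. Induction on $i$ concludes the proof. ∎

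We can now prove the two lower bounds. In both proofs we work on the event where (P) and the typical statements hold. It has probability at least $1-\eta$.

*Proof of Theorem 3.4.* In both cases the rule has optimism at most $c_0d$ on $J_0$.

If the target is queried at $i\in J_4$, compare it with the better sign of an available pair. Lemma A.1 and (6) give
$$
(1+\Gamma)\hat h\le\frac2d+\sqrt{c_0d}\,\Big(\frac\Gamma{\sqrt P}+\frac1d\Big).
$$
Hence $\hat h\le\sqrt{2c_0}+3/\sqrt d<b$, which is (A).

By (6), the scaled frozen standard deviations within a pair differ by at most $2/\sqrt P$. On $J_3$, a query against the sign of $\hat\xi_p$ thus requires $|\hat\xi_p|\le\sqrt{2c_0}+2/\sqrt d\le\kappa\zeta/4$. With Lemma A.3(ii), this gives (B). Lemma A.5 yields $\mathbb P(x_T=x_\star)\le\eta$.

Finally, on the whole probability space,
$$
r_T\ge\rho\,(-g_0(t_T))_+\mathbf 1_{x_T\ne x_\star}-\max_{p,a}|x_{p,a}^\top g(t_T)| .
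$$
The maximum has expectation at most $\sqrt{2\log(4d)/m}\le\eta\rho$. By Cauchy–Schwarz,
$$
\mathbb Er_T\ge\big((2\pi)^{-1/2}-\sqrt\eta-\eta\big)\rho\ge0.39\rho .
$$
A rule that ignores the observations has mean reward zero, so its expected regret is at most $((2\pi)^{-1/2}+\eta)\rho\le0.40\rho$. ∎

*Proof of Theorem 3.5.* It suffices again to show that $x_T\ne x_\star$. Now $\Gamma\le\sqrt{c_0\kappa_0d}/10$. By (6) and Lemmas A.1 and A.3, on $J_2$,
$$
\sqrt m\,\sigma_i(x_\star)\le\frac{\sqrt{\kappa_0}}4,\qquad\sqrt m\,\sigma_i(x_{p,a})\ge(\lambda+2)^{-1/2}-\frac1d\ge\frac{\sqrt{\kappa_0}}2. \tag{12}
$$
Also $|\hat h(T)|\le b\Theta+u_1\le1$. At iteration $T$, the scaled mean of the target therefore exceeds that of the better sign of any pair by at most $2\Gamma$.

(a) If $\beta_T\le c_0d$, Theorem 3.4 applies. Otherwise, by (12), the scaled bonus of every pair exceeds that of the target by at least $\sqrt{c_0\kappa_0d}/4>2\Gamma$. Hence $x_T\ne x_\star$.

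(b) Let $\Psi(s)=\sqrt m\,\psi(s/\sqrt m)$ be the scaled bonus, and let $I=[\frac34\sqrt{\kappa_0},\frac78\sqrt{\kappa_0}]$. Note that $\Gamma$ does not depend on $\kappa$.

If $\Psi$ increases by more than $2\Gamma$ on $I$, take $\kappa=\kappa_0$. By (12), the scaled standard deviation of the target lies below $I$, and those of the pairs lie above $I$. Hence $x_T\ne x_\star$.

Otherwise, cut $I$ into $\lceil d^{3/4}\rceil$ equal pieces. On one of them, $\Psi$ increases by at most $2\Gamma d^{-3/4}=O(d^{-1/4})$. Choose $\kappa\in[\kappa_0/2,\kappa_0]$ so that $(\lambda+1)^{-1/2}$ is the midpoint of this piece.

When $\hat h\ge b$, the target has a smaller mean and a smaller standard deviation than the better available sign. This gives (A).

When $|N_p-1|\le K/(\zeta d)$, both scaled standard deviations of pair $p$ are within $O(1/d)$ of the midpoint, hence inside the piece. A query against the sign of $\hat\xi_p$ then requires $|\hat\xi_p|=O(d^{-1/4})\le\kappa\zeta/4$. With Lemma A.3(ii), this gives (B), and Lemma A.5 applies. ∎

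## Appendix B: Upper Regret Bounds

We start with confidence intervals that tolerate the selection bias. The uniformly small part of $f$ is handled as in misspecified GP bandits (Bogunovic and Krause, 2021).

**Lemma B.1.** *There is a universal constant $C$ such that the following holds with $\bar\beta=C(1+\gamma_n)\log(n|\mathcal S|)$. Under FIFO, for any query rule and any $i$, with probability at least $1-3/n$,*
$$
|f(x,t_i)-\mu_i(x)|\le\sqrt{\bar\beta}\,\big(\sigma_i(x)+n^{-1/2}\big)\qquad\text{for all }x\in\mathcal S .
$$

*Proof.* Let $\mathcal Z=\mathcal S\times\{t_j:j\in W_i\cup\{i\}\}$, a deterministic finite set. On $\mathcal Z$, write $f(z)=\phi(z)^\top\mathbf w$ with $\mathbf w$ standard normal. Put $\phi_j=\phi(x_j,t_j)$, $\phi=\phi(x,t_i)$ and $\mathbf V=\mathbf I+\sum_{j\in W_i}\phi_j\phi_j^\top$. Then $\sigma_i(x)=\|\phi\|_{\mathbf V^{-1}}$ and
$$
\mu_i(x)-f(x,t_i)=\phi^\top\mathbf V^{-1}\sum_{j\in W_i}\phi_j\epsilon_j-\phi^\top\mathbf V^{-1}\mathbf w .
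$$
By (2), with probability at least $1-1/n$, the first term is at most $\sigma_i(x)\sqrt{2\gamma_n+2\log n}$ in absolute value.

For the second term, build a deterministic design $z_1,\dots,z_n\in\mathcal Z$ by repeatedly choosing a point of largest posterior variance. Let $\mathbf U=\mathbf I+\sum_j\phi(z_j)\phi(z_j)^\top$. Since $s\le\log(1+s)/\log2$ on $[0,1]$, the successive maximal variances sum to at most $3\gamma_n$. They are nonincreasing, so $\|\phi(z)\|_{\mathbf U^{-1}}^2\le3\gamma_n/n$ on $\mathcal Z$.

Split $\mathbf w$ into $\mathbf w_1=(\mathbf I-\mathbf U^{-1})\mathbf w$ and $\mathbf w_2=\mathbf U^{-1}\mathbf w$. We have $\mathbb E\|\mathbf w_1\|^2\le\log\det\mathbf U\le2\gamma_n$. By Gaussian concentration, with probability at least $1-1/n$,
$$
|\phi^\top\mathbf V^{-1}\mathbf w_1|\le\sigma_i(x)\|\mathbf w_1\|\le\sigma_i(x)\big(\sqrt{2\gamma_n}+\sqrt{2\log n}\big).
$$
Each $\phi(z)^\top\mathbf w_2$ has variance at most $3\gamma_n/n$. With probability at least $1-1/n$, all of them are bounded in absolute value by $\varepsilon=\sqrt{6\gamma_n\log(n|\mathcal Z|)/n}$. Using $\|\sum_j\phi_jv_j\|^2_{\mathbf V^{-1}}\le\sum_jv_j^2$,
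$$
|\phi^\top\mathbf V^{-1}\mathbf w_2|=\Big|\phi^\top\mathbf w_2-\phi^\top\mathbf V^{-1}\sum_{j\in W_i}\phi_j\,\phi_j^\top\mathbf w_2\Big|\le\varepsilon+\sigma_i(x)\sqrt n\,\varepsilon .
$$
Adding the three bounds, with $|\mathcal Z|\le(n+1)|\mathcal S|$, proves the lemma. ∎

*Proof of Theorem 3.6.* We use one confidence event per iteration, as do Mandl and Kekkonen (2026). With probability at least $1-3/n$,
$$
|f(x,t_i)-\mu_i(x)|\le\sqrt{\beta_i}\,\big(\sigma_i(x)+n^{-1/2}\big)\qquad\text{for all }x .
$$
Under FIFO this is Lemma B.1. Under resets it is a Gaussian tail bound, because the surrogate is the true conditional law.

On this event, $r_i\le2\sqrt{\beta_i}(\sigma_i(x_i)+n^{-1/2})$. Since $\mathbb Er_i^2=O(\log|\mathcal S|)$, the complement contributes $O(\sqrt{\beta_i/n})$ to $\mathbb Er_i$.

Cut the iterations into blocks of $n$. Under both policies, $W_i$ contains the earlier iterations of its block, and extra observations only reduce $\sigma_i$. Each block thus has $\sum_i\sigma_i^2(x_i)\le3\gamma_n$, so $\sum_i\sigma_i(x_i)\le\sqrt{3n\gamma_n}$. Summing over at most $2T/n$ blocks concludes the proof. ∎

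It remains to bound the information gain of the hard problems.

**Lemma B.2.** *Under Assumption 3.3, both problems satisfy $\gamma_n\le d$ and $\gamma_m\le\log n$.*

*Proof.* Take $n'\le n$ points within a time interval of length $nR(n)$. Regress their values on $g_0$ at the left end of the interval. Their Gram matrix splits as $\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ has rank one and trace at most $n$, and $\mathbf K_2\succeq0$ has trace at most
$$
n\rho^2\omega^2+\kappa n'/m\le1+\kappa n'/m .
$$
By concavity, $\log\det(\mathbf I+\mathbf K_1+\mathbf K_2)\le\log\det(\mathbf I+\mathbf K_1)+\operatorname{tr}\mathbf K_2$. Hence $2\gamma_{n'}\le\log(1+n)+1+\kappa n'/m$. Taking $n'=n$ and $n'=m$ gives the two claims. ∎
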